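# Two Layers Suffice: Global Identifiability of the Bicycle Model from Logarithmically Many Perfect Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bicycle model of Rohbeck et al. (2024) describes a possibly cyclic network of $G$ genes by a stationary linear diffusion with unit decay rates and independent noise. Its main identifiability theorem needs one intervention per gene and an invertibility hypothesis on the resulting covariances. We remove the hypothesis and reduce the number of conditions exponentially. We assume $G\ge3$, stable dynamics, perfect interventions with known targets, and exact latent moments. Let $s(G)=\log_2G+\frac12\log_2\log_2G+O(1)$ be the least $m$ with $\binom m{\lfloor m/2\rfloor}\ge G$. We prove that (i) any $G-1$ of the single-gene interventions identify every parameter value, (ii) an explicit design of $s(G)-1$ multi-gene interventions does the same, and (iii) this number is within one of the optimum for all large $G$, and is the optimum for a set of $G$ of density one. The lower bound uses the model's freedom to let the noise level of a targeted gene depend on the condition. We also characterize the identifying designs when the noise variances are known and when the noise is correlated.

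**Keywords:** Cyclic Graphs, Continuous Lyapunov Models, Global Identifiability, Experimental Design

## 1. Introduction

Perturbation screens record snapshots of cells after selected genes have been disabled. Each experimental condition has a cost, so it matters how many conditions are needed to determine the regulatory network. The conditions are chosen before the network is known, and a good design should therefore work for every network, including those with feedback, disconnected modules or cancelling pathways.

Rohbeck et al. (2024) study this question for their Bicycle model. Their Theorem 3 uses the $G$ conditions that each target one gene. It stacks the $i$-th row of the $i$-th covariance matrix into a matrix $\omega^I$, and identifies the parameters provided that all principal submatrices of $\omega^I$ of order $G-1$ are invertible. The theorem leaves open when this hypothesis holds and whether $G$ conditions are needed.

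Here we answer both questions. Call the set of conditions that target a gene its *signature*. Our main result (Theorem 5) concerns designs in which the signatures are distinct, no gene is always targeted, and no three signatures are nested. Under perfect interventions with known targets, such a design identifies every stable Bicycle model from its latent moments. The two middle layers of the subset lattice give a design of this kind with $s(G)-1$ conditions. For 20,000 genes this means 16 conditions, each targeting about half of the genes. Theorem 7 shows that the number of genes handled by this design is asymptotically the largest possible. Table 1 places these results next to those for two other noise models.

| Noise | Parameters identified | Fewest conditions |
|---|---|---|
| Independent, known variances | all | $\lceil\log_2(G+1)\rceil$ |
| Independent, unknown variances (Bicycle) | almost all, on every graph | $\lceil\log_2(G+1)\rceil$ |
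| Independent, unknown variances (Bicycle) | all | $s(G)-1$ or $s(G)-2$ for large $G$; $s(G)-1$ on a set of density one |
| Correlated, unknown | all | $s(G)$ |

*Table 1: Optimal numbers of conditions under the assumptions of Sec. 3.3.*

## 2. Related Work and Background

**Observational Lyapunov Models** Varando and Hansen (2020) introduced graphical continuous Lyapunov models. For a known graph and known diagonal noise, Dettling et al. (2023) proved that the drift is globally identifiable exactly when the graph has no two-cycle. Schwank and Drton (2026) extend the positive direction to nonlinear drifts under a concavity assumption, and Recke and Hansen (2026) obtain generic identifiability from non-Gaussian noise. We borrow from this literature the rotation on a two-cycle and the idea of proving uniqueness through the sign of a trace. In our main theorem the graph and the noise variances are unknown, and two-cycles are allowed.

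**Interventional Lyapunov Models** Besides their Theorem 3, Rohbeck et al. (2024) prove identifiability from the $G$ conditions that each target all genes but one. Zweig et al. (2026) give almost-sure guarantees for low-rank drifts under known shift interventions. The closest later work is Salehkaleybar (2026). There, observational data and one intervention per strongly connected component identify the parameters generically and up to scale, provided that there is a single root component and certain nondegeneracy assumptions hold. That result uses one intervention on a strongly connected graph and $G$ on an acyclic one. It allows unknown gene-specific decay rates, which Bicycle does not, so our theorems do not contain it. Within the Bicycle model, they cover all graphs and all stable parameter values with logarithmically many conditions.

**Experiment Selection for Structural Equation Models** Eberhardt et al. (2005) gave logarithmic designs for acyclic causal models. For linear cyclic equations with confounding, Hyttinen et al. (2012) characterized identification of the direct effects by the *pair condition*, which says that no signature contains another. Hyttinen et al. (2013) linked such conditions to the separating systems of Katona (1966) and Spencer (1970). Our Theorem 3 carries the pair condition over to diffusions. Our main contribution is to show how far that condition can be weakened when the noise is independent.

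## 3. Methods

We recall the model in Sec. 3.1, encode designs as set systems in Sec. 3.2, and list our assumptions in Sec. 3.3. We write $[n]=\{1,\dots,n\}$ and $\operatorname{sym}(M)=M+M^T$. A matrix is *stable* if all its eigenvalues have positive real part. We use Lyapunov's theorem in the following form. If $M$ is stable and $D\succ0$, then $\operatorname{sym}(M\omega)=D$ has a unique symmetric solution $\omega$, and $\omega\succ0$. Conversely, if $\omega\succ0$ and $\operatorname{sym}(M\omega)\succ0$, then $M$ is stable.

### 3.1. Steady-State Model

Let $\beta\in\mathbb R^{G\times G}$ have zero diagonal, and put
$$B=I-\beta^T,\qquad A=I+B.$$
The unperturbed latent state follows $dz=(\alpha-Bz)\,dt+\sigma\,dW$, with noise covariance $D=\sigma\sigma^T\succ0$.

Condition $i$ *targets* a set $P^i\subseteq[G]$ and *spares* its complement $U^i$. Its drift $B^i$ is obtained from $B$ by replacing the rows in $P^i$ with the corresponding rows of $I$. Its basal rates $\alpha^i$ agree with $\alpha$ on $U^i$. Its noise covariance $D^i\succ0$ agrees with $D$ on $U^i\times U^i$ and vanishes on $U^i\times P^i$. As in Sec. 3.2 of Rohbeck et al. (2024), the basal rates $\hat\alpha^i$ and noise parameters $\hat\sigma^i$ of the targets are unknown and may depend on $i$. The steady state is $\mathcal N(\bar z^i,\omega^i)$, where
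$$B^i\bar z^i=\alpha^i,\qquad \operatorname{sym}(B^i\omega^i)=D^i.\tag{1}$$

### 3.2. Designs and Signatures

A *design* is a list $P^1,\dots,P^m$. An observational condition $P^i=\emptyset$ is allowed and counts towards $m$. The *signature* of gene $g$ is
$$X_g=\{i\in[m]:g\in P^i\}.$$
A design is *separating* if its signatures are distinct and none equals $[m]$. We set $b_m=\binom m{\lfloor m/2\rfloor}$ and $s(G)=\min\{m:b_m\ge G\}$.

### 3.3. Assumptions

Throughout, $G\ge3$, the targets are known, $B$ and all $B^i$ are stable, and the moments $\bar z^i,\omega^i$ are given exactly. We consider three classes of parameters.

- **Independent noise:** $D$ and all $D^i$ are diagonal and unknown. This is the setting of Rohbeck et al. (2024).
- **Known noise:** the same, with $D$ given.
- **Correlated noise:** $D$ and the target blocks of the $D^i$ are arbitrary positive definite matrices.

A design *identifies* a class if any two of its members with the same steady states in all $m$ conditions have the same $\beta$. Once $\beta$ is known, (1) gives every $\alpha^i$ and $D^i$. For independent noise and a separating design, this recovers all of $\alpha,\hat\alpha,\sigma,\hat\sigma$. Our positive results obtain $\beta$ from the covariances alone, while our counterexamples match both means and covariances.

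## 4. Identifiability Results

### 4.1. Reduction to a Linear System

Suppose that two members of a class, with drifts $B$ and $B+\Delta$, have the same covariances. Then $\Delta$ has zero diagonal. Let $\Delta^i$ be $\Delta$ with the rows in $P^i$ set to zero. Subtracting the two versions of (1) gives
$$\operatorname{sym}(\Delta^i\omega^i)=E^i,\qquad i\in[m],\tag{2}$$
where $E^i$ is the difference of the noise covariances. In every class, $E^i$ vanishes on $U^i\times P^i$. By (2), it also vanishes on $P^i\times P^i$. For independent noise it is diagonal, and for known noise it is zero.

Since $B$ is stable, $A$ is invertible. We work with
$$T=\Delta A^{-1}.$$

**Lemma 1** *We have $T_{jk}=0$ unless $X_k\subseteq X_j$. Moreover, for every $F\subseteq U^i$,*
$$\operatorname{sym}\big(\Delta_{F,:}\,\omega^i\,T_{F,:}^T\big)=T_{F,:}\,(2\omega^i+D^i)\,T_{F,:}^T.\tag{3}$$

**Proof** Fix $i$ and write $U,P,\omega$ for $U^i,P^i,\omega^i$. The $(U,P)$ blocks of (1) and (2) are
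$$A_{U,:}\,\omega_{:,P}=0,\qquad \Delta_{U,:}\,\omega_{:,P}=0.\tag{4}$$
The first equation is the multi-target form of the identity used by Rohbeck et al. (2024). The kernel of $A_{U,:}$ has dimension $|P|$, so the columns of $\omega_{:,P}$ form a basis of it. The columns of $(A^{-1})_{:,P}$ lie in this kernel, so the second equation gives $T_{U,P}=0$. If $X_k\not\subseteq X_j$, some condition targets $k$ and spares $j$, and hence $T_{jk}=0$.

Since $T_{F,:}$ is supported on the columns in $U$, we have $\Delta_{F,:}=T_{F,:}A=T_{F,:}(I+B^i)$. Now (3) follows from (1). ∎

### 4.2. Known and Correlated Noise

We begin with a condition that every identifying design must meet.

**Theorem 2** *The following are equivalent.*

*(a) The design is separating.*

*(b) The design identifies the known-noise class.*

*(c) For every directed graph, and Lebesgue-almost every independent-noise parameter with $\beta$ supported on that graph, no independent-noise parameter with a different $\beta$ has the same steady states.*

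*The smallest such design has $\lceil\log_2(G+1)\rceil$ conditions.*

**Proof** Suppose that (a) fails, and take any independent-noise parameter with $\beta=0$. Then $\omega^i=D^i/2$. If $X_j=[m]$, row $j$ of $B$ enters no condition and can be changed. If $X_j=X_k$ with $j\ne k$, put $\Delta=D_{jj}e_je_k^T-D_{kk}e_ke_j^T$. Replacing $(B,\alpha)$ by $(I+\Delta,\alpha+\Delta\alpha)$ preserves stability and (1). So (b) and (c) fail.

Now assume (a). For (b), suppose that $\Delta\neq0$ solves (2) with all $E^i=0$. Among the genes with a nonzero row in $\Delta$, choose $j$ with $X_j$ minimal under inclusion, and choose a condition $i$ that spares $j$. By Lemma 1, $T_{j,:}$ is supported on $j$ and on genes whose rows in $\Delta$ vanish. For every $k$ in this support, (2) gives $(\Delta\omega^i)_{jk}=0$. The left side of (3) is therefore zero for $F=\{j\}$. This forces $T_{j,:}=0$, a contradiction.

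For (c), regard the off-diagonal entries of (2) as a homogeneous linear system in the off-diagonal entries of $\Delta$. Its coefficients are rational functions of the parameters. Evaluate them at $\beta=0$, and take two genes $j\ne k$. After exchanging their names if necessary, some condition spares $j$ and targets $k$, which gives $\Delta_{jk}=0$. Any condition that spares $k$ then gives $\Delta_{kj}=0$. So the system has full column rank at $\beta=0$. This point belongs to the parameter space of every graph. On each such space, some maximal minor is thus a nonzero rational function, and it vanishes only on a null set.

Finally, a separating design exists exactly when $G\le2^m-1$. ∎

**Theorem 3** *A design identifies the correlated-noise class if and only if $X_k\not\subseteq X_j$ for all $j\ne k$. The smallest such design has $s(G)$ conditions.*

**Proof** Under the stated condition, $T$ is diagonal by Lemma 1. Then $0=\Delta_{jj}=2T_{jj}$, so $\Delta=0$.

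Conversely, let $X_k\subseteq X_j$ with $j\ne k$. Compare $B=I$, $D=2I$ with $B'=I+e_je_k^T$, $D'=\operatorname{sym}(B')\succ0$. In both models, let all basal rates be zero and all target noise blocks be $2I$. A condition that spares $j$ also spares $k$, so both models have steady state $\mathcal N(0,I)$ in every condition.

The count follows from Sperner's (1928) theorem that the largest family of pairwise incomparable subsets of $[m]$ has $b_m$ members. ∎

### 4.3. Independent Noise with Unknown Variances

When the variances are unknown, the diagonal of (2) is no longer zero, and the row-by-row argument of Theorem 2 breaks down. The next lemma treats all undetermined rows of a condition together.

**Lemma 4** *Assume independent noise and fix a condition $i$. Let $F=\{j\in U^i:\Delta_{j,:}\ne0\}$. If $X_k\not\subseteq X_j$ for all distinct $j,k\in F$, then $F$ is empty.*

**Proof** Suppose that $F\ne\emptyset$, and write $\omega=\omega^i$. All rows of $\Delta^i$ outside $F$ vanish, and $E^i$ is diagonal. Hence (2) gives $(\Delta\omega)_{jk}=0$ for $j\in F$ and $k\notin F$. Put
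$$C=(\Delta\omega)_{FF},\qquad\Theta=(\omega^{-1})_{FF}\succ0,\qquad\tau=T_{FF}.$$
Because $\Delta_{F,:}\,\omega$ is supported on the columns in $F$,
$$\Delta_{FF}=C\Theta,\qquad\Delta_{F,:}\,\omega\,T_{F,:}^T=C\tau^T.$$
By Lemma 1, $\tau$ is diagonal, and
$$\operatorname{sym}(C\tau)=T_{F,:}\,(2\omega+D^i)\,T_{F,:}^T.$$
Each row of $T_{F,:}$ is nonzero, so the diagonal entries $2C_{jj}\tau_{jj}$ of this matrix are positive. Thus $\tau$ is invertible. It follows that $T_{F,:}$ has full row rank, and so $\operatorname{sym}(C\tau)\succ0$.

Since $\Delta$ has zero diagonal and $\tau$ is diagonal,
$$0=\operatorname{tr}(\Delta_{FF}\tau^{-1})=\operatorname{tr}\big(C\tau\cdot\tau^{-1}\Theta\tau^{-1}\big)=\tfrac12\operatorname{tr}\big(\operatorname{sym}(C\tau)\cdot\tau^{-1}\Theta\tau^{-1}\big).$$
The product of two positive definite matrices has positive trace, so this is a contradiction. ∎

**Theorem 5 (Main theorem)** *A separating design with no three signatures $X_j\subsetneq X_k\subsetneq X_l$ identifies the independent-noise class. For every parameter value, the covariances determine $\beta,\sigma,\hat\sigma$, and the means then determine $\alpha,\hat\alpha$.*

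**Proof** If $X_j$ is minimal among the signatures, Lemma 1 gives $\Delta_{j,:}=T_{jj}A_{j,:}$. Since $0=\Delta_{jj}=2T_{jj}$, this row vanishes. The non-minimal signatures are pairwise incomparable, as otherwise three signatures would be nested. Lemma 4 therefore applies in every condition. Every gene is spared in some condition, so $\Delta=0$. ∎

The proof does not use stability of $B+\Delta$. Hence $\beta$ can be computed as the unique solution of the linear equations $\operatorname{sym}(B^i\omega^i)_{jk}=0$, for $j\ne k$ and $i\in[m]$.

**Corollary 6** *For the independent-noise class, the following hold.*

*(a) Any $G-1$ of the $G$ single-gene conditions form an identifying design. Fewer do not, even together with observational data.*

*(b) For $m\ge2$, there is an identifying design with $m$ conditions whenever $G\le b_{m+1}$. In particular, $s(G)-1$ conditions suffice.*

*(c) Let each condition target at most $k$ genes, where $k\ge2$ and $G>k(k+1)/2$. Then $\lceil 2G/(k+1)\rceil$ conditions suffice and $\lceil2(G-1)/(k+1)\rceil$ are necessary.*

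**Proof** (a) The signatures are $\emptyset$ and the singletons of $[G-1]$, so Theorem 5 applies. With fewer targets, two genes have the empty signature, and Theorem 2 rules out identification.

(b) Put $\ell=\lfloor(m+1)/2\rfloor<m$. Choose distinct signatures among the subsets of $[m]$ of sizes $\ell-1$ and $\ell$. There are $\binom m{\ell-1}+\binom m\ell=b_{m+1}$ of them.

(c) Let $m=\lceil2G/(k+1)\rceil$, so that $m\ge k+1\ge3$. There is a graph on $[m]$ with maximum degree at most $k-1$ and $\lfloor m(k-1)/2\rfloor$ edges. To build it, join vertices at cyclic distance at most $\lfloor(k-1)/2\rfloor$. If $k$ is even, add the edges $\{i,i+\lfloor m/2\rfloor\}$ for $i\le\lfloor m/2\rfloor$. The singletons and the edges supply $\lfloor m(k+1)/2\rfloor\ge G$ signatures, and each condition lies in at most $k$ of them. Theorem 5 applies.

Conversely, a separating design with $m$ conditions has at most one empty signature and at most $m$ singletons. Hence $km\ge\sum_g|X_g|\ge2G-m-2$. ∎

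**The invertibility hypothesis.** The hypothesis in Theorem 3 of Rohbeck et al. (2024) is equivalent to invertibility of $A$, even if only the $B^i$ are assumed stable. Indeed, let $P^i=\{i\}$ for all $i\in[G]$.

If $A$ is invertible, (4) gives $(\omega^I)^T=A^{-1}\operatorname{diag}(c)$ with all $c_i\ne0$. Every principal minor of $A^{-1}$ of order $G-1$ equals $2/\det A$, so the hypothesis holds.

If $A$ is singular, any $G-1$ of its rows are still independent, because they are rows of some $I+B^i$. By (4), all rows of $\omega^I$ then lie in the line $\ker A$, and the hypothesis fails.

The hypothesis is therefore automatic when the unperturbed system is stable. The proof of Theorem 5 uses stability of $B$ only to invert $A$, so Corollary 6(a) strengthens the earlier theorem whether or not that stability is assumed.

### 4.4. Optimality

Let $m^*(G)$ be the fewest conditions in a design that identifies the independent-noise class.

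**Theorem 7** *As $m\to\infty$, the largest $G$ for which some design with $m$ conditions identifies the independent-noise class is $(2+o(1))b_m$. For all large $G$,*
$$m^*(G)\in\{s(G)-2,\ s(G)-1\}.$$
*The value $s(G)-1$ is taken on a set of natural density one, and $s(G)-2$ is taken infinitely often.*

**Proof** Corollary 6(b) attains $G=b_{m+1}=(2-o(1))b_m$. Conversely, an identifying design has distinct signatures by Theorem 2. In Appendix A, Proposition 10 describes a configuration of signatures that prevents identification. Lemma 11 finds this configuration in every family of at least $(2+\varepsilon)b_m$ subsets of $[m]$, for fixed $\varepsilon>0$ and large $m$. This proves the first claim.

Write $s=s(G)$ and $m^*=m^*(G)$. Then $\log_2G\le m^*\le s-1$, and the first claim gives
$$b_{s-1}<G\le(1+o(1))\,b_{m^*+1}.$$
For large $G$, this excludes $m^*\le s-3$. It allows $m^*=s-2$ only if $b_{s-1}<G\le(1+o(1))b_{s-1}$. Since $b_s$ grows geometrically, these $G$ have density zero.

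For the last claim, let $m\ge5$. Take all $b_{m+1}$ signatures from Corollary 6(b), and add a gene with signature $[m]\setminus\{1\}$. As in Theorem 5, genes with signatures of size $\ell-1$ have zero rows in $\Delta$. Since $\ell\le m-2$, each gene with a signature of size $\ell$ is spared in some condition $i\ne1$. That condition targets the new gene, so Lemma 4 applies and these rows vanish too. Lemma 4 in condition 1 then removes the last row. Thus $m$ conditions suffice for $G=b_{m+1}+1$, where $s(G)=m+2$. ∎

## 5. Discussion

Under the assumptions of Sec. 3.3, a fixed design of logarithmic size determines every Bicycle model through a linear system. Theorems 2 and 7 show that passing from almost all parameters to all parameters costs $\frac12\log_2\log_2G+O(1)$ further conditions. Three questions remain.

**Shared Intervention Noise:** All our positive results remain valid if a gene has the same noise level whenever it is targeted. Proposition 10, however, uses different levels in different conditions. For the submodel with shared levels, we only place the optimum between $\lceil\log_2(G+1)\rceil$ and $s(G)-1$.

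**Unknown Decay Rates:** Equation (4) relies on all targeted genes relaxing at the same rate. Interventions that preserve gene-specific rates would need a different argument.

**Finite Samples:** Our results concern exact latent moments. We do not bound the conditioning of the linear system or analyse recovery of these moments from count data.

## Appendix A. The Obstruction Behind Theorem 7

The obstruction is built around three genes with $X_1=X_2\cap X_3$. A condition either targets all three, or spares exactly the genes in one of the sets of
$$\mathcal J=\{123,\ 12,\ 13\},$$
where $12$ abbreviates $\{1,2\}$, and so on. We first solve (2) for these patterns in three variables (A.1). We then restore unit decay rates (A.2) and independent noise (A.3). Finally, we show that every large design contains the genes that the construction needs (A.4).

### A.1. A System in Three Variables

Define
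$$\tilde\Delta=\begin{pmatrix}0&14&2\\-14&0&3\\-2&-21&0\end{pmatrix},\qquad C=\begin{pmatrix}1&2&2\\-2&-1&3\\-2&-3&-1\end{pmatrix},\qquad L=\begin{pmatrix}1&0&0\\2&1&0\\14&0&7\end{pmatrix}.$$
Then $\operatorname{sym}(C)=\operatorname{diag}(2,-2,-2)$, and $L\tilde\Delta$ has diagonal $(0,28,28)$. For each $J\in\mathcal J$, the matrix $\tilde\Delta_{JJ}$ is invertible, and both $L$ and $L^{-1}$ vanish on $J\times([3]\setminus J)$.

**Lemma 8** *There are matrices $\tilde\Gamma^J\succ0$ and a positive integer $\theta$ such that, with $\tilde A=\theta L\tilde\Delta$, every $J\in\mathcal J$ satisfies*
$$\tilde\Delta_{JJ}\tilde\Gamma^J=C_{JJ},\qquad\operatorname{sym}\big((\tilde A_{JJ}-I)\tilde\Gamma^J\big)\succ0.$$

**Proof** Let $\tilde\Gamma^J=(\Theta^J)^{-1}$, where
$$\Theta^{123}=\frac12\begin{pmatrix}40&-28&8\\-28&35&-7\\8&-7&5\end{pmatrix},\quad\Theta^{12}=\frac{14}3\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\quad\Theta^{13}=\frac23\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$
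All three are positive definite; the leading minors of $2\Theta^{123}$ are $40$, $616$ and $2016$. Multiplication gives $C_{JJ}\Theta^J=\tilde\Delta_{JJ}$, which is the first claim.

Next,
$$\tfrac12\operatorname{sym}(LC)=\begin{pmatrix}1&1&1\\1&3&7\\1&7&21\end{pmatrix}$$
has leading minors $1,2,4$, so it is positive definite. By the zero pattern of $L$,
$$\operatorname{sym}\big((\tilde A_{JJ}-I)\tilde\Gamma^J\big)=\theta\operatorname{sym}(LC)_{JJ}-2\tilde\Gamma^J.$$
This is positive definite for large $\theta$. ∎

### A.2. Restoring Unit Decay Rates

The drift $\tilde A-I$ does not have unit diagonal. We repair this by representing each of its variables as the sum of a cluster of genes.

**Lemma 9** *There are a finite set $K=\{1,2,3\}\sqcup S$ and $K\times K$ matrices $B^\circ,T^\circ,E^\circ$ with the following properties, where $A^\circ=I+B^\circ$ and $\Delta^\circ=T^\circ A^\circ$.*

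*(i) $B^\circ$ has unit diagonal, and $B^\circ_{SS}$ is symmetric positive definite.*

*(ii) $T^\circ$ and the diagonal matrix $E^\circ$ vanish outside rows $1,2,3$. The matrix $\Delta^\circ$ is nonzero and has zero diagonal.*

*(iii) For $J\in\mathcal J$ and $U=J\cup S$, we have $T^\circ_{U,K\setminus U}=0$, and some $\Gamma^J\succ0$ satisfies*
$$\operatorname{sym}(B^\circ_{UU}\Gamma^J)\succ0,\qquad\operatorname{sym}(\Delta^\circ_{UU}\Gamma^J)=E^\circ_{UU}.$$

**Proof** Let $K$ be the disjoint union of clusters $K_j\ni j$, with $|K_1|=2$ and $|K_2|=|K_3|=56\theta-3$. Put $c_1=-2$ and $c_2=c_3=\frac12$, so that $\tilde A_{jj}=2+(|K_j|-1)c_j$. For $z\in\mathbb R^K$, let $u=Vz\in\mathbb R^3$ be the vector of cluster sums. Define
$$(B^\circ z)_h=(1-c_j)z_h+c_ju_j+\mathbf 1_{\{h=j\}}\sum_{k\ne j}\tilde A_{jk}u_k,\qquad h\in K_j.$$
The diagonal entries are $1$. The matrix $B^\circ_{SS}$ is block diagonal, with one block $(1)$ and two blocks $\frac12(I+\mathbf1\mathbf1^T)$. This proves (i).

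Summing over each cluster gives $VA^\circ=\tilde AV$. Let rows $1,2,3$ of $T^\circ$ be $(\theta L)^{-1}V$, and let its other rows vanish. Rows $1,2,3$ of $\Delta^\circ$ are then $\tilde\Delta V$. Let $E^\circ$ be $\operatorname{sym}(C)$ padded with zeros. This gives (ii), and the zero pattern of $L^{-1}$ gives $T^\circ_{U,K\setminus U}=0$.

Fix $J$, and identify $\mathbb R^U$ with the vectors in $\mathbb R^K$ that vanish outside $U$. Split $z_S$ into the part $y'$ in the cluster $K_k$ with $k\notin J$, and the remaining part $y''$. For $J=123$, the part $y'$ is absent. Put
$$v=\tilde\Delta_{JJ}^{-1}(\tilde\Delta u)_J.$$
Then $v-u_J$ is a linear function of $y'$, and $v-z_J$ is a linear function of $z_S$. So $(y',v,y'')$ is a linear coordinate system on $\mathbb R^U$.

The clusters $K_j$ with $j\in J$ lie inside $U$, and $VB^\circ=(\tilde A-I)V$. In the new coordinates, $B^\circ_{UU}$ is therefore block lower triangular. Its diagonal blocks are $\frac12(I+\mathbf1\mathbf1^T)$, then $\tilde A_{JJ}-I$, and then a diagonal matrix with the positive entries $1-c_j$.

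Let $\Gamma^J$ be the covariance of $z$ when $(y',v,y'')$ has covariance $\operatorname{diag}(\gamma^{-1}I,\tilde\Gamma^J,\gamma I)$. Write $\operatorname{sym}(B^\circ_{UU}\Gamma^J)$ in the new coordinates, and multiply it on both sides by $\operatorname{diag}(\gamma^{1/2}I,I,\gamma^{-1/2}I)$. The diagonal blocks of the result do not depend on $\gamma$ and are positive definite, the middle one by Lemma 8. The other blocks are $O(\gamma^{-1/2})$. Hence $\operatorname{sym}(B^\circ_{UU}\Gamma^J)\succ0$ for large $\gamma$.

Finally, $(\Delta^\circ z)_J=\tilde\Delta_{JJ}v$ is uncorrelated with $z_S$. Its covariance with $z_J$ is $\tilde\Delta_{JJ}\tilde\Gamma^J=C_{JJ}$. So $\Delta^\circ_{UU}\Gamma^J$ is $C_{JJ}$ padded with zeros, which completes (iii). ∎

### A.3. Two Indistinguishable Bicycle Models

Put $\kappa=3|K|$. This is an absolute constant.

**Proposition 10** *Suppose that a design has three genes with distinct signatures $X_1,X_2,X_3$ such that*

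1. *$X_1=X_2\cap X_3$;*
2. *at least $\kappa$ genes have signatures properly contained in $X_1$;*
3. *at least $\kappa$ genes have signatures containing the symmetric difference $X_2\triangle X_3$.*

*Then the design does not identify the independent-noise class.*

**Proof** Choose $S$ among the genes in item 2, and put $K=\{1,2,3\}\cup S$. Among the genes in item 3, choose disjoint sets $H_J$, $J\in\mathcal J$, each of size $|K|$. They are disjoint from $K$, since their signatures are contained in neither $X_2$ nor $X_3$.

A condition in $X_1$ targets genes $1,2,3$. Any other condition spares exactly $J\cup S$ within $K$, for some $J\in\mathcal J$. We call $J$ its *type*. Conditions of type $12$ or $13$ lie in $X_2\triangle X_3$, so they target all three sets $H_J$.

*The first model.* For $U=J\cup S$, extend the positive definite matrix $A^\circ_{UU}\operatorname{sym}(B^\circ_{UU}\Gamma^J)(A^\circ_{UU})^T$ to a positive definite $K\times K$ matrix $W_J$. Choose $\epsilon>0$, and then $\eta>0$, so small that the matrices
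$$W_J'=W_J-\epsilon A^\circ(A^\circ)^T,\qquad Y_J=W_J'-\frac{\eta}{1+3\eta}\sum_{J'\in\mathcal J}W'_{J'}$$
are all positive definite. They satisfy $Y_J+\eta\sum_{J'}Y_{J'}=W_J'$.

Set $B_{KK}=B^\circ$ and $B_{K,H_J}=Y_J^{1/2}$, and let the other entries in the rows $K$ vanish. Let all remaining rows of $B$ be rows of $I$. Set all basal rates to zero.

Let $D_{(J)}$ be the diagonal matrix with entries $\epsilon$ on $K$, entries $1+\eta$ on $H_J$, and entries $\eta$ elsewhere. Take $D=D_{(123)}$. Take $D^i=D_{(J)}$ in conditions of type $J$, and $D^i=D$ for $i\in X_1$. This is admissible, because each $D^i$ differs from $D$ only at genes targeted in condition $i$. By construction,
$$(AD_{(J)}A^T)_{KK}=W_J.\tag{5}$$

The matrix $B$ and each $B^i$ are block triangular. One diagonal block is an identity matrix. The other is either some $B^\circ_{UU}$ or a principal submatrix of $B^\circ_{SS}$. All are stable by Lemma 9 and Lyapunov's theorem.

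*Its covariances.* Fix a condition $i$ of type $J$. Put $U=J\cup S$, $Q=[G]\setminus U$ and $\omega=\omega^i$. We condition on the genes in $Q$; the same Schur complement computation appears in Salehkaleybar (2026). The rows of $B^i$ in $Q$ are rows of $I$, so (1) gives
$$2\omega_{QQ}=D^i_{QQ},\qquad A_{U,:}\,\omega_{:,Q}=0.\tag{6}$$
Put $R=-A_{UU}^{-1}A_{UQ}$ and $\Gamma=\omega_{UU}-R\omega_{QQ}R^T$. Then $\omega_{UQ}=R\omega_{QQ}$, and
$$A_{U,:}\,\omega_{:,U}=A_{UU}\Gamma.\tag{7}$$
The $(U,U)$ block of (1) now reads $\operatorname{sym}(A_{UU}\Gamma)-2\omega_{UU}=D^i_{UU}$. Using (5), we obtain
$$\operatorname{sym}(B_{UU}\Gamma)=D^i_{UU}+RD^i_{QQ}R^T=A_{UU}^{-1}(AD^iA^T)_{UU}A_{UU}^{-T}=\operatorname{sym}(B_{UU}\Gamma^J).$$
Since $B_{UU}$ is stable, $\Gamma=\Gamma^J$.

*The second model.* Pad $T^\circ$ and $E^\circ$ with zeros to obtain $G\times G$ matrices $T$ and $E$, and put $\Delta=TA$. Then $\Delta$ is nonzero, has zero diagonal, and vanishes outside rows $1,2,3$. Let $\Delta^i$ and $E^i$ be $\Delta$ and $E$ with the rows in $P^i$ set to zero.

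For $i\in X_1$, both $\Delta^i$ and $E^i$ vanish. In a condition of type $J$, they vanish outside the rows $J$, and $\Delta_{U,:}=T_{UU}A_{U,:}$. By (6) and (7),
$$\Delta_{U,:}\,\omega_{:,Q}=0,\qquad\Delta_{U,:}\,\omega_{:,U}=\Delta^\circ_{UU}\Gamma^J.$$
Lemma 9(iii) now shows that (2) holds in every condition.

Replace $(B,D)$ by $(B+\delta\Delta,D+\delta E)$, keeping the parameters of the targets. For small $\delta\ne0$, all drifts remain stable and all variances remain positive. This is a second independent-noise model. It has the same covariances, the same zero means and a different $\beta$. ∎

### A.4. Every Large Design Contains the Obstruction

The proof uses the random chains of Lubell (1966). It combines a bound of the kind known for fork-free families (De Bonis and Katona, 2007) with the idea behind Kleitman's (1976) bound for union-free families. The additional work is to obtain item 3 of Proposition 10. For this we take unions of independent random sets, as in Bollobás and Thomason (1987).

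**Lemma 11** *Fix $\varepsilon>0$ and $\kappa\ge1$. For large $m$, every family $\mathcal F$ of at least $(2+\varepsilon)b_m$ subsets of $[m]$ has distinct members $X_1,X_2,X_3$ such that $X_1=X_2\cap X_3$, at least $\kappa$ members are proper subsets of $X_1$, and at least $\kappa$ members contain $X_2\triangle X_3$.*

**Proof** Suppose that there is no such triple. Put $r=\lceil m^{0.55}\rceil$ and $t=\lfloor m^{0.2}\rfloor$, so that $t^2r=o(m)$. Let $\mathcal F'$ consist of the members whose size is within $r/2$ of $m/2$. By Hoeffding's inequality and $b_m\ge2^m/(m+1)$,
$$|\mathcal F\setminus\mathcal F'|\le2^{m+1}e^{-r^2/(2m)}=o(b_m).$$
For large $m$, all members of $\mathcal F'$ have size between $m/3$ and $2m/3$. Let $\mathcal F_1$ consist of those with fewer than $\kappa$ proper subsets in $\mathcal F$, and let $\mathcal F_2=\mathcal F'\setminus\mathcal F_1$. We show that each has at most $(1+o(1))b_m$ members, which is a contradiction.

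Take a uniformly random maximal chain of subsets of $[m]$. It contains any given set with probability at least $1/b_m$.

*The family $\mathcal F_1$.* Condition on $X\in\mathcal F_1$ lying on the chain. A given nonempty proper subset of $X$ then lies on the chain with probability at most $1/|X|\le3/m$. So $X$ is the smallest member of $\mathcal F'$ on the chain with conditional probability at least $1-3\kappa/m$. A chain has at most one smallest member, and hence $|\mathcal F_1|\le b_m/(1-3\kappa/m)$.

*The family $\mathcal F_2$.* Fix $X\in\mathcal F_2$ and put $Y=[m]\setminus X$. Call $Z\subseteq Y$ *extending* if $X\subsetneq X'\subseteq X\cup Z$ for some $X'\in\mathcal F$. Call $Z$ *covered* if at least $\kappa$ members of $\mathcal F$ contain it. A covered set cannot contain two disjoint extending sets, since these would give a triple with $X_1=X$.

Let $p$ be the probability that a uniform $r$-subset of $Y$ is extending. Let $\pi_h$ be the probability that a uniform $h$-subset of $Y$ is covered. Subsets of covered sets are covered, so $\pi_h$ is nonincreasing in $h$.

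Split a uniform $tr$-subset of $Y$ at random into $t$ blocks of size $r$. If the subset is covered, at most one block is extending. Taking the expected number of extending blocks gives
$$tp\le1+t(1-\pi_{tr}).\tag{8}$$

To bound $\pi_{tr}$, count the members of $\mathcal F$ by their intersection with $Y$. An uncovered set arises from fewer than $\kappa$ members, and a covered set from at most $2^{|X|}$. The fraction of subsets of $Y$ that are covered is therefore at least
$$\frac{|\mathcal F|}{2^m}-\kappa2^{-|X|}\ge\frac2{m+1}-\kappa2^{-m/3}.$$
The fraction of subsets of $Y$ with fewer than $t^2r$ elements is exponentially small in $m$. By monotonicity, $\pi_{t^2r}\ge1/m$ for large $m$, uniformly in $X$.

Now take $t$ independent uniform $tr$-subsets of $Y$. Their union has at most $t^2r$ elements and is uniform given its size. It is therefore covered with probability at least $1/m$. In that event each of the $t$ sets is covered, so $\pi_{tr}^{\,t}\ge1/m$. This gives $1-\pi_{tr}\le(\ln m)/t$, and (8) yields
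$$p\le\frac{1+\ln m}{t}=o(1).$$

Finally, condition on $X$ lying on the chain. The next $r$ elements added by the chain form a uniform $r$-subset of $Y$. If a larger member of $\mathcal F'$ lies on the chain, this subset is extending. So $X$ is the largest member of $\mathcal F'$ on the chain with conditional probability at least $1-(1+\ln m)/t$. A chain has at most one largest member, and hence $|\mathcal F_2|\le(1+o(1))b_m$. ∎
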